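\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Approximation with Translates of a Single Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how well smooth functions on the $d$-dimensional torus can be approximated by linear combinations of $n$ arbitrary translates of one function, which may be chosen in the best possible way. For the Korobov class of smoothness $r$, D\~ung and Micchelli placed the optimal $L^2$-error between $n^{-r}(\log n)^{r(d-2)}$ and the sparse grid rate $n^{-r}(\log n)^{r(d-1)}$. We determine the power of the logarithm in every dimension. For $d=1$ the upper bound is sharp. For $d\ge2$ the lower bound is attained, up to a factor $(\log\log n)^r$, by translates of an explicit function. For Besov classes of mixed smoothness whose two integrability indices exceed $2$, including the H\"older--Nikol'skii classes, we find the exact order, which improves on sparse grids by the factor $(\log n)^r$. For isotropic Sobolev classes no such gain is possible, and the exact order is $n^{-r/d}$. The lower bounds follow by treating a sum of translates as an encoder. The upper bounds follow by transferring expansions in an affine system to sums of translates, in such a way that each translate is shared by logarithmically many elements of the system.
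\end{abstract}

\noindent{\bf Keywords.} Translation networks, nonlinear approximation, mixed smoothness, Korobov spaces, sparse grids, metric entropy

\noindent{\bf AMS subject classification.} 41A25, 41A30, 41A46, 41A63, 42B35

%----------------------------------------------------------------------
\section{Introduction}
%----------------------------------------------------------------------

The study of linear combinations of translates of one function goes back to Wiener's Tauberian theorems. Such combinations now appear as splines, as radial basis function expansions, as the output of kernel methods, and as networks with one hidden layer \cite{MM95}. If the translates are placed in advance, the approximation is linear, and its accuracy is limited by the Kolmogorov widths of the target class. If they may be placed after the target has been seen, the positions themselves can store information about the target. How much they can store is the subject of this paper.

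Our starting point is the work of B\"olcskei, Grohs, Kutyniok, and Petersen \cite{BGKP} on sparsely connected deep networks. They obtain lower bounds by reading a network as a code word in the sense of Donoho's rate distortion theory \cite{Don93}, with each of its $M$ edges accounting for logarithmically many bits. They obtain upper bounds by realizing the elements of an affine system one at a time, using differences of translates to create vanishing moments, and then quantizing. The two bounds give the same power of $M$.

We apply this program to translates on the torus. Here the power of $n$ has long been known, and the open question concerns the logarithm. It amounts to asking whether a freely placed translate is worth a bounded number of bits or about $\log n$ bits. We show that the first alternative holds for isotropic smoothness and the second for mixed smoothness.

\subsection{Translation Networks}

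Let $\T^d=\R^d/\Z^d$, $e(x)=\exp(2\pi ix)$, and $\hat f(k)=\int_{\T^d}f(x)e(-k\cdot x)\,dx$. Functions and measures on $\T^d$ are real-valued.

\begin{definition}
For $\varphi\in L^1(\T^d)$ and $n\in\N$, the set of \emph{translation networks} with generator $\varphi$ and $n$ nodes is
\[
\cT_n(\varphi):=\Big\{\sum_{j=1}^n c_j\,\varphi(\cdot-y_j):\ c_j\in\R,\ y_j\in\T^d\Big\}.
\]
\end{definition}

Equivalently, $\cT_n(\varphi)$ consists of the functions $\varphi*\nu$, where $\nu$ is a signed measure supported on at most $n$ points. Neither the size of the coefficients nor the precision of the positions is restricted.

\subsection{Function Classes and Approximation Errors}

\begin{definition}
For $1\le q\le\infty$ and $\cC\subset L^q(\T^d)$, let
\[
\Gamma_n(\cC,\varphi)_q:=\sup_{f\in\cC}\ \inf_{g\in\cT_n(\varphi)}\|f-g\|_q,
\qquad
M_n(\cC)_q:=\inf_{\varphi\in L^q(\T^d)}\Gamma_n(\cC,\varphi)_q .
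\]
\end{definition}

We write $\cW^r_p$, $r\in\N$, for the unit ball of the isotropic Sobolev space on $\T^d$. With $\langle k\rangle:=\prod_{i=1}^d\max\{1,|k_i|\}$, the \emph{Korobov class} and the \emph{Korobov function} are given by
\[
\cU^r:=\Big\{f:\ \sum_{k\in\Z^d}\langle k\rangle^{2r}|\hat f(k)|^2\le1\Big\},
\qquad
\hat\kappa_a(k):=\langle k\rangle^{-a}.
\]
We have $\kappa_a\in L^2(\T^d)$ for $a>1/2$.

Fix an even function $\eta\in C^\infty(\R)$ with $0\le\eta\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\eta_0:=\eta$ and $\eta_t(\xi):=\eta(2^{-t}\xi)-\eta(2^{1-t}\xi)$ for $t\ge1$. For $s\in\N_0^d$ let $|s|:=s_1+\dots+s_d$, and let $P_s$ be the Fourier multiplier with symbol $\prod_i\eta_{s_i}(k_i)$. The \emph{Besov class of mixed smoothness} $r>0$ is
\[
\cB^r_{p,\theta}:=\Big\{f:\ \Big(\sum_{s\in\N_0^d}\big(2^{r|s|}\|P_sf\|_p\big)^\theta\Big)^{1/\theta}\le1\Big\},
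\]
with a supremum in place of the sum if $\theta=\infty$. The case $\theta=\infty$ gives the H\"older--Nikol'skii classes. Each of $\cU^r$ and $\cB^r_{2,2}$ is contained in a constant multiple of the other.

Constants implied by $\lesssim$, $\gtrsim$, and $\asymp$ may depend on $d$, $r$, $p$, $q$, $\theta$, $a$, and $\eta$. They never depend on $n$ or on the function being approximated.

\subsection{Previous Work}

Rates of approximation by translation networks were obtained by Mhaskar and Micchelli \cite{MM95}. DeVore and Ron \cite{DR10} studied nonlinear approximation by scattered translates through wavelet expansions. The optimization over all generators was considered by Maiorov \cite{Mai05}, whose upper and lower estimates for Sobolev classes differ by a logarithmic factor. For the Korobov class, D\~ung and Micchelli \cite{DM13} obtained
\begin{equation}\label{eq:gap}
n^{-r}(\log n)^{r(d-2)}\ \lesssim\ M_n(\cU^r)_2\ \lesssim\ n^{-r}(\log n)^{r(d-1)} .
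\end{equation}
Their upper bound uses translates on a Smolyak sparse grid. Their lower bound follows Maiorov and counts sign patterns of polynomial maps, a technique due to Warren \cite{War68}. These methods were extended to other convolution classes in \cite{DMH17,DH20}. To our knowledge, neither side of \eqref{eq:gap} has been improved. Networks in which each node may also apply its own linear map to the input form a different model, for which we refer to \cite{GSSV24}.

For $2\le p,\theta\le\infty$, the Kolmogorov widths and the entropy numbers of $\cB^r_{p,\theta}$ in $L^2$ have the order
\begin{equation}\label{eq:classical}
n^{-r}(\log n)^{(d-1)(r+1/2-1/\theta)};
\end{equation}
see the survey \cite{DTU18}. We use this fact only for comparison.

Our construction modifies the Hammersley point set by exchanging coordinates. It is known that planar point sets of this kind, called binary nets, can record about $n\log n$ bits with $n$ points. Bilyk and Feldheim \cite{BF17} related them to the signs in the two-dimensional small ball inequality, and Wei and Yi \cite{WY13} used them to prove lower bounds for approximate range counting. Lemma~\ref{lem:share} below is a variant of this idea that is suited to approximation.

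\subsection{Contributions}

The paper has three main results.

\begin{itemize}
\item \emph{The power of the logarithm in \eqref{eq:gap}.} For all $r>0$ and $d\ge2$, we prove
\[
M_n(\cU^r)_2\lesssim n^{-r}(\log n)^{r(d-2)}(\log\log n)^r .
\]
For $d=1$ we prove $M_n(\cU^r)_2\asymp n^{-r}$. The correct power is therefore $r\max\{d-2,0\}$. We do not decide whether the factor $(\log\log n)^r$ can be removed for this class.

\item \emph{Exact orders for mixed smoothness.} For all $r>0$, $d\ge2$, and $2<p,\theta\le\infty$,
\[
M_n(\cB^r_{p,\theta})_2\asymp n^{-r}(\log n)^{r(d-2)+(d-1)(1/2-1/\theta)} .
\]
The generator $\kappa_{r+1}$ attains this order for all $n$.

\item \emph{Exact orders for isotropic smoothness.} For $1\le q\le p\le\infty$ we have $M_n(\cW^r_p)_q\asymp n^{-r/d}$. This removes the logarithmic gap for Sobolev classes.
\end{itemize}

\subsection{Outline of the Paper}

Section~\ref{sec:lower} bounds the code length of a translation network and derives all lower bounds from it. Section~\ref{sec:transfer} converts expansions in an affine system into measures with small support. Section~\ref{sec:optimal} applies this conversion to classes of mixed smoothness.

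%----------------------------------------------------------------------
\section{Fundamental Bounds on Approximation by Translates}\label{sec:lower}
%----------------------------------------------------------------------

The aim of this section is the following theorem. For $d\ge2$ and $p=\theta=2$, its first part is the lower bound in \eqref{eq:gap}.

\begin{theorem}\label{thm:lower}
Let $d\in\N$ and $n\ge2$.
\begin{itemize}
\item[(i)] For $r>0$ and $2\le p,\theta\le\infty$,
\[
M_n(\cB^r_{p,\theta})_2\gtrsim n^{-r}(\log n)^{r\max\{d-2,0\}+(d-1)(1/2-1/\theta)} .
\]
\item[(ii)] For $r\in\N$ and $1\le q\le p\le\infty$, we have $M_n(\cW^r_p)_q\gtrsim n^{-r/d}$.
\end{itemize}
\end{theorem}

We first construct an encoder for translation networks, and then prove the theorem.

\subsection{Translation Networks as Encoders}

In \cite{BGKP} a network is encoded by quantizing its weights, which are assumed to be polynomially bounded. Our coefficients are unbounded, so we quantize the Fourier coefficients of the network instead. These lie on an algebraic variety. The degree of the variety takes the place of the number of network topologies.

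We recall the facts that we need. Let $W\subset\CC^N$ be an irreducible algebraic variety of dimension $k$. A generic affine subspace of codimension $k$ meets $W$ in exactly $\deg W$ points, and it avoids any prescribed proper subvariety of $W$.

\begin{itemize}
\item[(A)] The degree is multiplicative under Cartesian products. If an affine subspace meets $W$ in a finite set, this set has at most $\deg W$ points. The closure of a linear image of $W$ is irreducible, has dimension at most $k$, and has degree at most $\deg W$. See \cite{Hei83}.
\item[(B)] The $2k$-dimensional volume of the intersection of $W$ with an open Euclidean ball of radius $R$ is at most $\deg W\cdot\pi^kR^{2k}/k!$. It is at least $\pi^kR^{2k}/k!$ if the center of the ball lies on $W$. These are the classical volume estimates for complex varieties, the second being due to Lelong. See \cite{Chi89}.
\end{itemize}

\begin{proposition}\label{prop:encoder}
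Let $m,n\in\N$ with $n\le m^d$, and let $\varphi\in L^1(\T^d)$. Let $L:L^1(\T^d)\to\CC^N$ be a map such that $Lg$ is a complex-linear function of $(\hat g(k))_{\|k\|_\infty\le m}$. Then, for $R,\varepsilon>0$, every subset of
\[
\{Lg:\ g\in\cT_n(\varphi),\ |Lg|\le R\}
\]
whose points have mutual Euclidean distances at least $\varepsilon$ has cardinality at most
\[
\Big(\frac{3\,(2dm)^d}{n}\Big)^{n}\Big(1+\frac{2R}{\varepsilon}\Big)^{2(d+1)n}.
\]
\end{proposition}

\begin{proof}
Put $M:=2dm$. Let $X$ be the closure of the set of vectors $(cz^\gamma)_{\gamma\in\N_0^d,\,|\gamma|\le M}$ with $c\in\CC$ and $z\in\CC^d$. This is the affine cone over the Veronese variety. It is irreducible, of dimension $d+1$ and degree $M^d$ \cite{Har92}. Let $S(x_1,\dots,x_n):=x_1+\dots+x_n$, and let $V$ be the closure of $S(X^n)$.

\emph{Step 1: $L\cT_n(\varphi)$ lies in a linear image of $V$.} Let $g=\sum_jc_j\varphi(\cdot-y_j)$. Put $z_j:=(e(-y_{j,i}))_{i=1}^d$ and $\mathbf m:=(m,\dots,m)$. Then
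\[
\hat g(k)=\hat\varphi(k)\sum_{j=1}^n\big(c_jz_j^{-\mathbf m}\big)\,z_j^{k+\mathbf m}.
\]
For $\|k\|_\infty\le m$, the exponent $k+\mathbf m$ belongs to $\N_0^d$ and satisfies $|k+\mathbf m|\le M$. The sums on the right are therefore coordinates of one point of $V$.

\emph{Step 2: $\dim V=n(d+1)$.} Differentiate the map $(c_j,z_j)_{j\le n}\mapsto(\sum_jc_jz_j^\gamma)_\gamma$ at a point where all $c_j=1$ and the $z_j$ are distinct elements of $\{1,\dots,m\}^d$. Regarded as functionals on polynomials $h$ of degree at most $M$, the $n(d+1)$ partial derivatives are $h\mapsto h(z_j)$ and $h\mapsto\partial_ih(z_j)$. They are linearly independent, because tensor product Hermite interpolation on this grid requires only degree $2m-1$ in each variable.

\emph{Step 3: $\deg V\le M^{dn}/n!$.} By Step 2, the irreducible varieties $X^n$ and $V$ have the same dimension. Hence $S:X^n\to V$ has finite nonempty fibers over a dense Zariski open set $U\subset V$. The tuples with two equal entries form a subset of $X^n$ of smaller dimension. After shrinking $U$, no such tuple lies over $U$. Since $S$ is invariant under permutations of its arguments, every fiber over $U$ then has at least $n!$ points.

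Choose an affine subspace $H$ that meets $V$ in exactly $\deg V$ points, all of them in $U$. The affine subspace $S^{-1}(H)$ meets $X^n$ in a finite set of at least $n!\deg V$ points. By (A), this number is at most $\deg X^n=M^{dn}$.

\emph{Step 4: Packing.} By Steps 1 and 3, by (A), and since $n!\ge(n/3)^n$, the set $L\cT_n(\varphi)$ lies in an irreducible variety $W$ of dimension $k\le n(d+1)$ and degree at most $(3M^d/n)^n$. The open balls of radius $\varepsilon/2$ around the given points are disjoint and lie in a ball of radius $R+\varepsilon/2$. By (B), there are at most $\deg W\cdot(1+2R/\varepsilon)^{2k}$ of them.
\end{proof}

A maximal separated set is a codebook. At fixed relative accuracy, the frequencies up to $m$ of a network with $n$ nodes can therefore be encoded with
\[
n\log_2(m^d/n)+\mathcal O(n)
\]
bits, whatever the generator. The division by $n$ reflects the fact that the nodes are unordered. For isotropic classes the relevant bandwidth satisfies $m^d\asymp n$, so each node carries a bounded number of bits. For mixed smoothness $m$ is close to $n$, so for $d\ge2$ each node may carry about $\log n$ bits.

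\subsection{Proof of the Lower Bounds}

We use the Gilbert--Varshamov bound: there is a set $\Sigma_N\subset\{-1,1\}^N$ with at least $\exp(N/8)$ elements, any two of which differ in at least $N/4$ entries. We also use the normalized Fej\'er kernel
\[
\Phi_m(x):=\Big(\frac{\sin\pi mx}{m\sin\pi x}\Big)^2 .
\]
It is nonnegative and has degree $m-1$. On the grid $m^{-1}\Z/\Z$ it equals $1$ at the origin and $0$ elsewhere, and its translates along this grid sum to $1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $j\ge d$. There are $D:=\binom{j-1}{d-1}\asymp j^{d-1}$ indices $s\in\N^d$ with $|s|=j$. For each of them put $m_i:=2^{s_i-1}$ and
\[
G_s:=\prod_{i=1}^d\big(m_i^{-1}\Z/\Z\big),
\qquad
\psi_s(x):=\cos\Big(6\pi\sum_{i=1}^dm_ix_i\Big)\prod_{i=1}^d\Phi_{m_i}(x_i).
\]
The number of pairs $(s,z)$ with $z\in G_s$ is $N:=2^{j-d}D$. Index the entries of $\sigma\in\Sigma_N$ by these pairs, and set
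\[
f_{\sigma,s}:=\sum_{z\in G_s}\sigma_{s,z}\,\psi_s(\cdot-z),
\qquad
f_\sigma:=\sum_sf_{\sigma,s}.
\]
Then $|f_{\sigma,s}|\le1$, and $f_{\sigma,s}(z)=\sigma_{s,z}$ for $z\in G_s$. The spectrum of $f_{\sigma,s}$ lies in $\pm\prod_i(2^{s_i},2^{s_i+1})$. These sets are disjoint, so $\|f_\sigma\|_2\le\sqrt D$. Moreover, $P_tf_{\sigma,s}=0$ unless $t-s\in\{0,1\}^d$. Hence $\lambda f_\sigma\in\cB^r_{p,\theta}$ for some $\lambda\asymp2^{-rj}D^{-1/\theta}$ that does not depend on $\sigma$.

Each of these spectra contains at most $2^{d+1}$ frequencies from any residue class modulo $(m_1,\dots,m_d)$. A polynomial $h$ with such a spectrum therefore has mean square at most $2^{d+1}\|h\|_2^2$ on $G_s$. Applying this to $f_{\sigma,s}-f_{\sigma',s}$ and summing over $s$ gives
\[
\|f_\sigma-f_{\sigma'}\|_2\ge c_0\sqrt D\quad\text{for }\sigma\ne\sigma',
\qquad c_0:=2^{-(d+1)/2}.
\]

Suppose that $\Gamma_n(\cB^r_{p,\theta},\varphi)_2<\lambda c_0\sqrt D/4$ for some $\varphi$. Since $\cT_n(\varphi)$ is a cone, each $f_\sigma$ is within $c_0\sqrt D/4$ of some $g_\sigma\in\cT_n(\varphi)$. Let $Lg:=(\hat g(k))_{\|k\|_\infty\le2^{j+1}}$. The vectors $Lg_\sigma$ have norm at most $2\sqrt D$ and mutual distances at least $c_0\sqrt D/2$. If $n\le2^{jd}$, Proposition~\ref{prop:encoder} yields
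\begin{equation}\label{eq:count}
2^jj^{d-1}\asymp N\le8n\log\big(C2^{jd}/n\big),
\end{equation}
where $C$ depends only on $d$.

Now let $j\ge d$ be the least integer with $2^jj^{\max\{d-2,0\}}\ge C'n$, where $C'\ge1$ is a constant. Then $n\le2^{jd}$. If $C'$ is large enough, \eqref{eq:count} fails. Indeed, for $d\ge2$ its right-hand side is $\mathcal O(nj)$, and for $d=1$ it forces $2^j/n$ to be bounded. We conclude that
\[
M_n(\cB^r_{p,\theta})_2\gtrsim\lambda\sqrt D\asymp2^{-rj}j^{(d-1)(1/2-1/\theta)}.
\]
Since $j\asymp\log n$ and $2^j\asymp n(\log n)^{-\max\{d-2,0\}}$, this is the assertion.

(ii) It suffices to treat $p=\infty$ and $q=1$. Let $G:=(m^{-1}\Z/\Z)^d$, where $N:=m^d\ge n$. For $\sigma\in\Sigma_N$, now indexed by $G$, put
\[
f_\sigma(x):=\sum_{z\in G}\sigma_z\prod_{i=1}^d\Phi_m(x_i-z_i).
\]
Then $|f_\sigma|\le1$. By Bernstein's inequality, $\lambda f_\sigma\in\cW^r_\infty$ for some $\lambda\asymp m^{-r}$.

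Let $Lg$ be obtained by applying the multiplier $\prod_i\eta(k_i/m)$ to $g$ and evaluating on $G$. Then $Lf_\sigma=\sigma$. The kernel of the multiplier is bounded by a constant times $\prod_im(1+m|x_i|)^{-2}$, where $|x_i|$ is the distance to the nearest integer. Consequently $N^{-1}\sum_z|(Lg)_z|\lesssim\|g\|_1$.

Suppose that $\Gamma_n(\cW^r_\infty,\varphi)_1<c_1\lambda$ for a sufficiently small constant $c_1$. Then for every $\sigma$ there is $g_\sigma\in\cT_n(\varphi)$ such that $|(Lg_\sigma)_z-\sigma_z|\le1/8$ outside an exceptional set of at most $N/100$ points $z$. There are at most $300^{N/100}\le\exp(N/16)$ possible exceptional sets. Thus at least $\exp(N/16)$ sign vectors share the same one.

Delete the coordinates in this set. The corresponding vectors $Lg_\sigma$ then have norm at most $2\sqrt N$ and mutual distances at least $2\sqrt{0.24N}-\sqrt N/4\ge\sqrt N/2$. Proposition~\ref{prop:encoder}, with $2m$ in place of $m$, gives $N\le16n\log(CN/n)$. This fails once $N/n$ exceeds a suitable constant. Choosing $m\asymp n^{1/d}$ accordingly, we obtain $M_n(\cW^r_\infty)_1\ge c_1\lambda\asymp n^{-r/d}$.
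\end{proof}

In the isotropic case these bounds already match classical upper bounds.

\begin{corollary}\label{cor:iso}
For $r,d\in\N$ and $1\le q\le p\le\infty$, we have $M_n(\cW^r_p)_q\asymp n^{-r/d}$. For $d=1$ and every $r>0$, we have $M_n(\cU^r)_2\asymp n^{-r}$.
\end{corollary}

\begin{proof}
The trigonometric polynomials of degree at most $m$ in each variable are spanned by $(2m+1)^d$ translates of the Dirichlet kernel. The upper bounds thus follow from Jackson's theorem and from Parseval's identity, respectively. The lower bounds are contained in Theorem~\ref{thm:lower}.
\end{proof}

%----------------------------------------------------------------------
\section{From Affine Systems to Translation Networks}\label{sec:transfer}
%----------------------------------------------------------------------

From now on, $d\ge2$. We work with the affine system generated from the indicator function of a cube by translations and diagonal dilations. The mixed derivative of the indicator of a box is a signed measure on its $2^d$ corners. Its convolution with $\varphi$ is a translation network with $2^d$ nodes.

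Realizing the elements of the system one at a time, as in \cite{BGKP}, thus costs a bounded number of nodes per element. At this cost one cannot expect more than \eqref{eq:classical}. We shall move the boxes slightly so that almost all of their corners cancel.

\subsection{Atoms and Their Perturbations}

For a finite signed measure $\mu$ on $\T^d$ and $2\le u\le3$, put
\[
\|\mu\|_{(u)}:=\Big(\sum_{s\in\N_0^d}\big(2^{-3|s|/4}\|P_s\mu\|_u\big)^u\Big)^{1/u},
\qquad
\mu^{\le J}:=\sum_{|s|\le J}P_s\mu .
\]
Integrable functions are identified with measures. By Poisson summation, the univariate kernels $V_t(x):=\sum_{k\in\Z}\eta_t(k)e(kx)$ satisfy
\begin{equation}\label{eq:kernel}
|V_t(x)|+2^{-t}|V_t'(x)|\lesssim2^t(1+2^t|x|)^{-2},\qquad x\in\T .
\end{equation}
In particular, $\|P_s\mu\|_u=\mathcal O(2^{2|s|/3})$, so $\|\mu\|_{(u)}$ is finite.

We shall also use the following standard consequence of Poisson summation. If $\chi\in C_c^\infty(\R)$, then the multipliers $\chi(2^{-t}k_i)$, $t\in\N_0$, are uniformly bounded on every $L^u(\T^d)$.

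\begin{definition}
Let $s\in\N_0^d$ and $y\in\T^d$. An \emph{$s$-atom at $y$} is a measure $\pi_1\otimes\dots\otimes\pi_d$ with
\[
\pi_i=\delta_{v_i}-\delta_{w_i},\qquad v_i,w_i\in[y_i-2^{-s_i},\,y_i+2^{-s_i}],
\]
where the endpoints $v_i,w_i$ are read modulo $1$. If $s_i=0$, the choice $\pi_i=\delta_{v_i}$ is also allowed. For an integer $K\ge2$, the atom is \emph{$K$-thin} if at least one of its factors is a difference with $|v_i-w_i|\le2^{1-K-s_i}$.
\end{definition}

The next lemma says that atoms can be superposed stably and that thin atoms are negligible.

\begin{lemma}\label{lem:synthesis}
Let $2\le u\le3$. For finitely many $s\in\N_0^d$, let $c_s\in L^u(\T^d)$ be nonnegative and let $\nu_s=\int_{\T^d}\nu_{s,y}\,dy$. Assume that $\nu_{s,y}$ is a finite linear combination of $s$-atoms at $y$, depending measurably on $y$, and that the absolute values of its coefficients sum to at most $2^{3|s|/4}c_s(y)$. Then
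\[
\Big\|\sum_s\nu_s\Big\|_{(u)}\le C\Big(\sum_s\|c_s\|_u^u\Big)^{1/u}.
\]
If all atoms are $K$-thin, $C$ can be replaced by a number $\varepsilon_K$ that tends to $0$ as $K\to\infty$. The constant $C$ and the sequence $(\varepsilon_K)$ depend only on $d$ and $\eta$.
\end{lemma}

\begin{proof}
Consider first one variable. Let $\pi=\delta_v-\delta_w$ be an $s$-atom at $y$ with $|v-w|\le\lambda2^{1-s}$, where $0<\lambda\le1$. By \eqref{eq:kernel} and the fundamental theorem of calculus,
\begin{align*}
\|V_t*\pi\|_1&\lesssim\min\{1,\lambda2^{t-s}\},\\
|V_t*\pi(x)|&\lesssim\min\{1,\lambda2^{t-s}\}\;2^t\big(1+2^{\min\{s,t\}}|x-y|\big)^{-2}.
\end{align*}
For the second estimate we used that every point between $v$ and $w$ is within $2^{-\min\{s,t\}}$ of $y$. Both estimates also hold, with $\lambda=1$, when $s=0$ and $\pi=\delta_v$.

In $d$ variables, define $H(x,y):=|P_t\nu_{s,y}(x)|/(2^{3|s|/4}c_s(y))$, with $H(x,y):=0$ if $c_s(y)=0$. Multiplying the univariate estimates with $\lambda=1$ gives
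\[
\int H(x,y)\,dx\lesssim\prod_{i=1}^d\min\{1,2^{t_i-s_i}\},
\qquad
\int H(x,y)\,dy\lesssim\prod_{i=1}^d\min\{1,2^{t_i-s_i}\}\,2^{(t_i-s_i)_+}.
\]
Since $1-1/u\le2/3$, Schur's test yields
\begin{equation}\label{eq:schur}
2^{-3|t|/4}\|P_t\nu_s\|_u\lesssim\|c_s\|_u\prod_{i=1}^d\omega_1(t_i-s_i),
\qquad
\omega_\lambda(m):=2^{-3m/4+2m_+/3}\min\{1,\lambda2^m\}.
\end{equation}
We have $\omega_1(m)=2^{-m/12}$ for $m\ge0$ and $\omega_1(m)=2^{m/4}$ for $m<0$. Hence $\omega_1\in\ell^1(\Z)$, and Young's inequality on $\Z^d$ proves the first assertion.

If all atoms are $K$-thin, divide them into $d$ groups according to the first coordinate in which they are thin. For each group, one factor $\omega_1$ in \eqref{eq:schur} can be replaced by $\omega_\lambda$ with $\lambda=2^{-K}$. By dominated convergence, $\|\omega_\lambda\|_{\ell^1}\to0$ as $\lambda\to0$.
\end{proof}

The \emph{standard atom} $\Delta_{s,y}$ has the factors
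\[
\pi_i=\delta_{y_i}-\delta_{y_i+2^{-s_i-2}}\quad\text{if }s_i\ge1,
\qquad
\pi_i=\delta_{y_i}\quad\text{if }s_i=0 .
\]
Given $K\ge2$, let $Z_s:=\prod_i(2^{-s_i-K}\Z/\Z)$. The \emph{cells} $Q_{s,z}:=z+\prod_i[0,2^{-s_i-K})$, $z\in Z_s$, partition $\T^d$. A \emph{perturbation} of $\Delta_{s,z}$ is obtained by moving each endpoint of its $i$-th factor by at most $2^{1-K-s_i}$, for $i=1,\dots,d$. We record one observation.

\begin{itemize}
\item[(P)] Let $y\in Q_{s,z}$, and let $\widetilde\Delta$ be a perturbation of $\Delta_{s,z}$. Then $\Delta_{s,z}$ and $\widetilde\Delta$ are $s$-atoms at $y$, and their difference is a signed sum of at most $2d$ $K$-thin $s$-atoms at $y$.
\end{itemize}

Indeed, all endpoints lie within $(1/4+3\cdot2^{-K})2^{-s_i}\le2^{-s_i}$ of $y_i$, and the endpoints can be moved one at a time. Note that $\Delta_{s,y}$ is itself a perturbation of $\Delta_{s,z}$ when $y\in Q_{s,z}$.

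\subsection{Sharing Nodes between Scales}

We call $s$ \emph{interior} if all $s_i\ge1$. For fixed $K$ there are about $2^ll^{d-1}$ pairs $(s,z)$ with $s$ interior, $|s|=l$, and $z\in Z_s$. The following lemma realizes any selection of them with only about $2^ll^{d-2}$ points. It is the source of the logarithmic gain.

\begin{lemma}\label{lem:share}
Let $K\ge2$ and $l\ge d$. Let $A$ be any set of pairs $(s,z)$ with $s$ interior, $|s|=l$, and $z\in Z_s$. Then there are perturbations $\widetilde\Delta_{s,z}$ of the atoms $\Delta_{s,z}$ such that
\[
\sum_{(s,z)\in A}\widetilde\Delta_{s,z}
\]
is supported on at most $2^dK\,2^{l+dK}\,l^{d-2}$ points.
\end{lemma}

\begin{proof}
Let first $d=2$, and put $m:=l+2K$. The Hammersley set
\[
Y:=\Big\{\Big(\sum_{i=1}^m\epsilon_i2^{-i},\ \sum_{i=1}^m\epsilon_{m+1-i}2^{-i}\Big):\ \epsilon\in\{0,1\}^m\Big\}
\]
has exactly one point in each cell $Q_{s,z}$ with $|s|=l$. The reason is that the first side of the cell prescribes the first $s_1+K$ entries of $\epsilon$, and the second side prescribes the remaining $s_2+K$ entries.

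Divide $A$ into $2K$ classes, according to the residue of $s_1$ modulo $K$ and the parity of $\lfloor2^{s_1+2}z_1\rfloor$. It suffices to treat each class with $2\cdot2^m$ points. Fix a class.

Place one particle at each point of $Y$. Go through the indices $s$ that occur in the class in order of increasing $s_1$, so that $s_2$ decreases by a multiple of $K$ from one stage to the next. Put $h_s:=(2^{-s_1-2},2^{-s_2-2})\in Z_s$. At stage $s$, for every $(s,z)$ in the class, take the two particles whose \emph{initial} positions lie in $Q_{s,z}$ and $Q_{s,z+h_s}$, and exchange their current second coordinates. Adding $h_s$ to $z$ changes the parity of $\lfloor2^{s_1+2}z_1\rfloor$. Hence no particle takes part in two exchanges of the same stage.

We next bound the displacements. First coordinates never change. The initial second coordinates of two partners at stage $s$ differ by at most
\[
2^{-s_2-2}+2^{-s_2-K}\le2^{-s_2-1}.
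\]
Stage $s$ therefore increases the largest distance of a particle from its initial position by at most $2^{-s_2-1}$. Just before stage $s$, this largest distance is at most
\[
\sum_{i\ge1}2^{-s_2-iK-1}\le2^{-s_2-K}.
\]
Thus the two particles used for $(s,z)$ are currently at points $v$ and $w$ whose $i$-th coordinates are within $2^{1-K-s_i}$ of those of $z$ and $z+h_s$, respectively. It follows that
\[
\widetilde\Delta_{s,z}:=(\delta_{v_1}-\delta_{w_1})\otimes(\delta_{v_2}-\delta_{w_2})
=\big(\delta_{(v_1,v_2)}+\delta_{(w_1,w_2)}\big)-\big(\delta_{(v_1,w_2)}+\delta_{(w_1,v_2)}\big)
\]
is a perturbation of $\Delta_{s,z}$.

The right-hand side is the counting measure of the particles before the exchange minus their counting measure after it. The sum over the class therefore telescopes to the initial counting measure minus the final one. Its support has at most $2\cdot2^m$ points, which proves the lemma for $d=2$.

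For $d\ge3$, fix $(s_3,\dots,s_d)$ and $(z_3,\dots,z_d)$. Apply the planar result in the first two variables, and leave the other factors unchanged. This uses at most $2^{d-2}\cdot4K\,2^{s_1+s_2+2K}$ points. There are at most $l^{d-2}$ choices of $(s_3,\dots,s_d)$, and for each of them there are $2^{s_3+\dots+s_d+(d-2)K}$ choices of $(z_3,\dots,z_d)$. Summing gives the stated bound.
\end{proof}

\subsection{The Transfer Result}

Lemma~\ref{lem:share} applies to atoms with equal coefficients. To handle general coefficients, we quantize them and treat each binary digit separately. In the following statement, $\tau$ is the quantization step and $b$ is the number of digits at the finest level.

\begin{proposition}\label{prop:transfer}
Let $2\le u\le3$ and $0<\rho<1$. There are constants $C_0\ge1$ and $C_\rho$ with the following property. For every finite signed measure $\mu$, every $J\in\N_0$, every $\tau>0$, and every $b\in\N$, there is a measure $\nu$ supported on at most $C_\rho\,b\,2^J(J+1)^{d-2}$ points such that
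\begin{align}
\|\mu^{\le J}-\nu\|_{(2)}&\le\rho\|\mu\|_{(2)}+C_0\,\tau\,(J+1)^{(d-1)/2}+C_0\,(2^b\tau)^{1-u/2}\|\mu\|_{(u)}^{u/2},\label{eq:step2}\\
\|\mu^{\le J}-\nu\|_{(u)}&\le C_0\|\mu\|_{(u)}.\label{eq:stepu}
\end{align}
If $C_\rho\,2^J(2^b\tau)^{-2}\|\mu\|_{(2)}^2$ further points are allowed, the last term in \eqref{eq:step2} can be omitted.
\end{proposition}

\begin{proof}
Throughout, $v\in\{2,u\}$. The integer $K\ge2$ will be chosen at the end. Implied constants do not depend on $K$.

\emph{Step 1: Expansion in the affine system.} The Fourier coefficients of $\Delta_{s,0}$ are
\[
\prod_{i:\,s_i\ge1}\big(1-e(-2^{-s_i-2}k_i)\big).
\]
If $s_i\ge1$, then $1/2\le2^{-s_i}|k_i|\le2$ on the spectrum of $P_s\mu$. On the set $1/2\le|\xi|\le2$, the function $(1-e(-\xi/4))^{-1}$ agrees with a function in $C_c^\infty(\R)$. Hence there are real trigonometric polynomials $F_s$ with
\begin{equation}\label{eq:expansion}
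P_s\mu=2^{3|s|/4}\int_{\T^d}F_s(y)\,\Delta_{s,y}\,dy,
\qquad
\sum_s\|F_s\|_v^v\lesssim\|\mu\|_{(v)}^v .
\end{equation}

\emph{Step 2: Discretization.} For $|s|\le J$ and $y\in Q_{s,z}$, replace $\Delta_{s,y}$ by $\Delta_{s,z}$ in \eqref{eq:expansion}. By (P) and Lemma~\ref{lem:synthesis}, the total error in the norm $\|\cdot\|_{(v)}$ is $\lesssim\varepsilon_K\|\mu\|_{(v)}$. The resulting measure is
\begin{equation}\label{eq:discrete}
\sum_{|s|\le J}2^{3|s|/4}\,2^{-|s|-dK}\sum_{z\in Z_s}\bar F_s(z)\,\Delta_{s,z},
\end{equation}
where $\bar F_s$ is the function obtained by averaging $F_s$ over each cell. Jensen's inequality gives $\|\bar F_s\|_v\le\|F_s\|_v$.

We leave the terms with non-interior $s$ as they are. There are at most $d(l+1)^{d-2}$ such indices with $|s|=l$, and each term is supported on $Z_s$. Together they use $\lesssim2^{J+dK}(J+1)^{d-2}$ points.

\emph{Step 3: Quantization.} Let $s$ be interior with $|s|=l\le J$. Where $|\bar F_s|<2^b\tau$, define $\widetilde F_s$ by rounding $\bar F_s$ toward zero to a multiple of $2^{l-J}\tau$. Elsewhere put $\widetilde F_s:=0$. Replace $\bar F_s$ by $\widetilde F_s$ in \eqref{eq:discrete}.

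Both $|\widetilde F_s|$ and $|\bar F_s-\widetilde F_s|$ are at most $|\bar F_s|$. By Lemma~\ref{lem:synthesis}, the error in $\|\cdot\|_{(u)}$ is $\lesssim\|\mu\|_{(u)}$. By the same lemma, the square of the error in $\|\cdot\|_{(2)}$ is bounded by a constant times
\begin{align}
\sum_s\|\bar F_s-\widetilde F_s\|_2^2
&\le\sum_{l\le J}(l+1)^{d-1}4^{l-J}\tau^2+\sum_s\int_{\{|\bar F_s|\ge2^b\tau\}}|\bar F_s|^2\notag\\
&\lesssim\tau^2(J+1)^{d-1}+(2^b\tau)^{2-u}\|\mu\|_{(u)}^u .\label{eq:quant}
\end{align}

\emph{Step 4: Sharing of nodes.} For interior $s$ with $|s|=l$, the binary expansion of $|\widetilde F_s|$ gives
\[
\widetilde F_s(z)=\sum_{\pm}\ \sum_{i=0}^{b+J-l-1}\pm\,2^{i+l-J}\tau\;\mathbf 1_{A_{l,i,\pm}}(s,z),\qquad z\in Z_s,
\]
where each pair $(s,z)$ occurs with only one sign. The prefactor in \eqref{eq:discrete} depends on $s$ only through $l$. The contribution of a triple $(l,i,\pm)$ is therefore a scalar multiple of $\sum_{(s,z)\in A_{l,i,\pm}}\Delta_{s,z}$. Replace the atoms in each such sum by the perturbations from Lemma~\ref{lem:share}. Let $\nu$ be the measure obtained in this way, including the non-interior terms.

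By (P), the error of this step is covered by the second part of Lemma~\ref{lem:synthesis} with $c_s=2d|\widetilde F_s|$. Its norm $\|\cdot\|_{(v)}$ is thus $\lesssim\varepsilon_K\|\mu\|_{(v)}$. The number of points used is
\[
\lesssim K2^{dK}\sum_{l=d}^{J}(b+J-l)\,2^l\,l^{d-2}\lesssim K2^{dK}\,b\,2^J(J+1)^{d-2}.
\]
Choose $K$, depending on $\rho$, so large that the errors of Steps 2 and 4 add up to at most $\rho\|\mu\|_{(v)}$. This proves \eqref{eq:step2} and \eqref{eq:stepu}.

For the last assertion, keep the terms of \eqref{eq:discrete} with $|\bar F_s(z)|\ge2^b\tau$ unchanged instead of discarding them in Step 3. The second term in \eqref{eq:quant} then disappears. Each retained term uses at most $2^d$ points. By Chebyshev's inequality, the number of these terms is at most
\[
2^{J+dK}(2^b\tau)^{-2}\sum_s\|\bar F_s\|_2^2\lesssim2^{J+dK}(2^b\tau)^{-2}\|\mu\|_{(2)}^2 .\qedhere
\]
\end{proof}

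%----------------------------------------------------------------------
\section{Optimal Approximation of Functions with Mixed Smoothness}\label{sec:optimal}
%----------------------------------------------------------------------

We can now prove the main result. For $n\ge16$ put
\[
R_n:=n^{-r}(\log n)^{r(d-2)+(d-1)(1/2-1/\theta)}.
\]

\begin{theorem}\label{thm:main}
Let $d\ge2$, $r>0$, $2\le p,\theta\le\infty$, and $a>r+3/4$. Then, for all $n\ge16$,
\[
R_n\lesssim M_n(\cB^r_{p,\theta})_2\le\Gamma_n(\cB^r_{p,\theta},\kappa_a)_2\lesssim
\begin{cases}
R_n,&\text{if }\min\{p,\theta\}>2,\\
R_n\,(\log\log n)^r,&\text{if }\min\{p,\theta\}=2 .
\end{cases}
\]
\end{theorem}

One application of Proposition~\ref{prop:transfer} does not suffice. Convolution with $\kappa_a$ suppresses the high frequencies of the error, but it leaves the low frequencies. We remove these by applying the proposition again at successively coarser levels, where it is geometrically cheaper.

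\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(i). For the upper bound, fix $f\in\cB^r_{p,\theta}$ and an integer $j\ge2$, and set
\[
u:=\min\{p,\theta,3\},\qquad
\beta:=a-\tfrac34>r,\qquad
\rho:=2^{-\beta-1},\qquad
E_j:=2^{-rj}j^{(d-1)(1/2-1/\theta)} .
\]

\emph{Step 1: Reduction to a measure.} For $v\in\{2,u\}$, H\"older's inequality gives
\begin{equation}\label{eq:level}
\Big(\sum_{|s|=l}\|P_sf\|_v^v\Big)^{1/v}\le2^{-rl}(l+1)^{(d-1)(1/v-1/\theta)} .
\end{equation}
The symbols of the $P_s$ have bounded overlap. Hence \eqref{eq:level} with $v=2$ implies $\|f-f^{\le j}\|_2\lesssim E_j$. For the same reason, every finite measure $\mu$ satisfies
\begin{equation}\label{eq:high}
\|\kappa_a*(\mu-\mu^{\le J})\|_2\lesssim\Big(\sum_{|s|>J}2^{-2a|s|}\|P_s\mu\|_2^2\Big)^{1/2}\lesssim2^{-\beta J}\|\mu\|_{(2)},\qquad J\ge-1,
\end{equation}
where $\mu^{\le-1}=0$.

Let $\mu_0$ be the trigonometric polynomial with $\kappa_a*\mu_0=f^{\le j}$. The function $|\xi|^a$ is smooth away from the origin, and $\max\{1,|k_i|\}=1$ on the spectrum of $P_s$ when $s_i=0$. Therefore
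\[
\|P_s\mu_0\|_v\lesssim2^{a|s|}\|P_sf^{\le j}\|_v\lesssim2^{a|s|}\|P_sf\|_v .
\]
The second inequality holds because $P_sP_t=0$ unless $\|s-t\|_\infty\le1$. For the same reason, $P_s\mu_0=0$ if $|s|>j+d$. Since $\beta>r$, summing \eqref{eq:level} over $l\le j+d$ shows that there is a number $A\asymp2^{\beta j}E_j$ with
\[
\|\mu_0\|_{(2)}\le A,\qquad\|\mu_0\|_{(u)}\le A\,j^{(d-1)(1/u-1/2)} .
\]

\emph{Step 2: Iteration.} For $t=0,\dots,j$, we construct finitely supported measures $\nu_t$ such that the residuals
\[
\mu_{t+1}:=\mu_t^{\le j-t}-\nu_t
\]
satisfy, for $0\le t\le j+1$,
\begin{equation}\label{eq:induction}
\|\mu_t\|_{(2)}\le\rho^tA,
\qquad
\|\mu_t\|_{(u)}\le C_0^t\,A\,j^{(d-1)(1/u-1/2)} .
\end{equation}
If $u=2$, the second inequality follows from the first.

Step 1 gives \eqref{eq:induction} for $t=0$. Suppose that it holds for some $t\le j$. Apply Proposition~\ref{prop:transfer} to $\mu_t$, with $\rho/3$ in place of $\rho$, with $J=j-t$, and with
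\[
\tau:=c\,\rho^{t+1}A\,j^{-(d-1)/2},\qquad c:=\frac{1}{3C_0\,2^{(d-1)/2}} .
\]
Each of the first two terms in \eqref{eq:step2} is then at most $\rho^{t+1}A/3$. It remains to choose $b$.

Suppose that $u>2$. In the third term of \eqref{eq:step2} the powers of $j$ cancel, and this term is at most
\[
C_0\,\big(c\,2^b\rho^{t+1}\big)^{1-u/2}\,C_0^{tu/2}\,A .
\]
Since $1-u/2<0$, it is at most $\rho^{t+1}A/3$ for some $b\lesssim t+1$. Together with \eqref{eq:stepu}, this gives \eqref{eq:induction} for $t+1$. The measure $\nu_t$ uses $\lesssim(t+1)2^{j-t}j^{d-2}$ points.

Suppose that $u=2$. Choose the least $b\in\N$ with $c\rho2^b\ge\sqrt j$. Then $b\lesssim\log j$, and
\[
2^b\tau\ge\rho^tA\,j^{-(d-2)/2}\ge j^{-(d-2)/2}\|\mu_t\|_{(2)} .
\]
By the last assertion of Proposition~\ref{prop:transfer}, the third term in \eqref{eq:step2} can be omitted at the price of $\lesssim2^{j-t}j^{d-2}$ further points. Again \eqref{eq:induction} holds for $t+1$. The measure $\nu_t$ uses $\lesssim2^{j-t}j^{d-2}\log j$ points.

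\emph{Step 3: Conclusion.} Let $\nu:=\nu_0+\dots+\nu_j$. Its support has at most $n_j$ points, where
\[
n_j\asymp2^jj^{d-2}\quad\text{if }u>2,
\qquad
n_j\asymp2^jj^{d-2}\log j\quad\text{if }u=2,
\]
and $n_j$ does not depend on $f$. The definition of the residuals gives
\[
\mu_0-\nu=\sum_{t=0}^{j+1}\big(\mu_t-\mu_t^{\le j-t}\big).
\]
By \eqref{eq:high}, \eqref{eq:induction}, and $2^\beta\rho=1/2$,
\[
\|f-\kappa_a*\nu\|_2\lesssim E_j+\sum_{t=0}^{j+1}2^{-\beta(j-t)}\rho^tA\lesssim E_j+2^{-\beta j}A\lesssim E_j .
\]

Given a large $n$, take the largest $j$ with $n_j\le n$. Then $\kappa_a*\nu\in\cT_n(\kappa_a)$, $n_j\asymp n$, and $j\asymp\log n$. Hence $E_j\asymp R_n$ if $u>2$, and $E_j\asymp R_n(\log\log n)^r$ if $u=2$. The finitely many remaining values of $n$ are covered by enlarging the constant, since $\cB^r_{p,\theta}$ is bounded in $L^2$.
\end{proof}

Taking $p=\theta=2$ and recalling Corollary~\ref{cor:iso}, we obtain the power of the logarithm in \eqref{eq:gap}.

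\begin{corollary}\label{cor:korobov}
Let $r>0$. If $d=1$, then $M_n(\cU^r)_2\asymp n^{-r}$. If $d\ge2$, then for all $n\ge16$,
\[
n^{-r}(\log n)^{r(d-2)}\lesssim M_n(\cU^r)_2\le\Gamma_n(\cU^r,\kappa_{r+1})_2\lesssim n^{-r}(\log n)^{r(d-2)}(\log\log n)^r .
\]
In particular, in every dimension,
\[
\lim_{n\to\infty}\frac{\log\big(n^rM_n(\cU^r)_2\big)}{\log\log n}=r\max\{d-2,0\}.
\]
\end{corollary}

\begin{remark}
The order $R_n$ is what one obtains from \eqref{eq:classical} on replacing $n$ by $n\log n$. For $d\ge2$ and $p,\theta>2$, a network with $n$ freely placed nodes is thus as accurate, up to constants, as the best code with $n\log n$ bits and as the best linear space of dimension $n\log n$. If $a$ is an even integer, then $\kappa_a$ is a tensor product of periodic polynomial splines with one knot each. The gain is then achieved by tensor product splines with free knots.
\end{remark}

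\begin{remark}
The factor $(\log\log n)^r$ enters at a single place. When $u=2$, the coefficients that are too large to be discarded and too numerous to be treated individually have sizes ranging over a factor of about $\sqrt j$. This requires about $\log j$ binary digits, and each digit uses its own set of particles in Lemma~\ref{lem:share}. We do not know whether the digits can share their particles, and so the exact order for $d\ge2$ and $\min\{p,\theta\}=2$ remains undetermined within this factor.
\end{remark}

\end{document}
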